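\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ub}{\overline{u}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}
\title{Data-driven Stabilization beyond\\ SISO Feedback Linearizable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fraile, Marchi, and Tabuada showed that fast sampling can replace a model when stabilizing a single-input single-output plant of known full relative degree and known control direction. We show that this structure can be traded for analyticity. We construct one family of controllers, indexed by the sampling time, for all analytic control-affine plants that have a stabilizable and detectable linearization, are zero-output detectable, and cannot diverge while every Lie derivative of the output stays bounded. The equilibrium input is either zero or, under a rank condition, unknown. With exact measurements and fast enough sampling, the state converges exponentially from any compact subset of the null-controllable region, also under a known input bound. The plant may be multivariable, of unknown order, and non-minimum phase, and may have finite escape times. With an inner loop, the construction also covers all the smooth plants of Fraile, Marchi, and Tabuada. Finally, we prove that a Denjoy--Carleman class, subject to the standard conditions on its weight, can replace the analytic class if and only if it is quasianalytic. These are feasibility results: the controllers are expensive and their initial experiment tolerates very little noise.
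\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
The main theorem of Fraile, Marchi, and Tabuada \cite[Theorem 8.1]{FMT} concerns an unknown smooth plant with one input and one output, whose relative degree equals its order. The order and the sign of the control gain are known. For any compact set of initial conditions, a variant of the intelligent PID controller of Fliess and Join \cite{FJ} keeps the trajectories bounded and drives the state to the origin, provided that its gain and its sampling time are small enough.

The conclusions of \cite{FMT} ask for the largest class of systems for which such a result holds. The extensions suggested there require well behaved zero dynamics, since the controller works by inverting the plant. In this paper we use fast sampling for prediction instead of inversion. This leads to a class described by stabilizability, detectability, and regularity.

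\subsection{Contribution}
Our main result, Theorem~\ref{thm:main}, applies to analytic control-affine plants under three assumptions: (A1) the linearization is stabilizable and detectable, with a rank condition when the equilibrium input is unknown; (A2) bounded solutions with constant input and zero output converge to the origin; (A3) the state cannot diverge while all Lie derivatives of the output stay bounded. The controller is told the numbers of inputs and outputs, the input bound if there is one, and whether the equilibrium input is known to be zero. Its only tuning parameter is the sampling time $T$. In the absence of noise, and for all small $T$, it gives exponential convergence from any compact subset of the null-controllable region, with constants independent of $T$. No relative degree, control direction, order, growth bound, or parameterization is used, and the zero dynamics may be unstable.

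Four further results complete the picture.
\begin{enumerate}
\item For analytic plants with zero equilibrium input that satisfy (A3), our controller works whenever a model-based $C^1$ output feedback achieves semiglobal stabilization with local exponential stability (Corollary~\ref{cor:model}).
\item For a single unconstrained input, with known relative degree and control direction, only the input-output linearized plant needs to be analytic and to satisfy (A1)--(A3) (Theorem~\ref{thm:smooth}). This covers every plant in \cite[Theorem 8.1]{FMT}, with no gain to tune.
\item Under the assumptions of Theorem~\ref{thm:main}, the noise tolerated after the initial experiment, and the gain from that noise to the state, do not depend on $T$ (Theorem~\ref{thm:noise}).
\item Among the Denjoy--Carleman classes of Section~\ref{sec:classes}, a theorem like Theorem~\ref{thm:main} holds exactly for the quasianalytic ones (Theorem~\ref{thm:DC}). It fails for smooth plants, and it fails for analytic plants if (A3) is dropped (Section~\ref{sec:examples}).
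\end{enumerate}

The generality has a price. The controller starts with a designed experiment, whereas the initial inputs in \cite{FMT} are arbitrary. The duration of the experiment tends to zero with $T$, but the noise we allow during it decreases faster than any power of $T$. The computations are finite but grow very quickly, and we give no estimate of the required sampling rate. We therefore do not propose a practical replacement for the controller of \cite{FMT}.

\subsection{Related work}
Work in the direction of \cite{FMT} includes dirty derivatives for linear plants in controller form \cite{MFT} and dither-based practical tracking for relative degree one \cite{WTP}. Extended high-gain observers \cite{FK} and funnel control \cite{BIR} also need little information on the plant. They rely on a relative degree, and on internal dynamics that are stable or partly known. Designs from recorded data handle other structures by using Taylor expansions \cite{GDT}, a known dictionary \cite{DDMT}, or Koopman liftings \cite{SBS}. The guarantees in \cite{GDT,DDMT} are local.

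When a model is available, Sontag \cite{Son} characterized regulation of analytic systems by asymptotic controllability and a detectability condition, after which (A2) is patterned. Teel and Praly \cite{TP} proved a semiglobal separation principle, and \cite{ITP} treats uncertain non-minimum phase plants for which a suitable auxiliary stabilizer is available. We know of no earlier result giving semiglobal convergence without a model for a nonparametric class that contains non-minimum phase plants with finite escape times.

Several of our ingredients are borrowed. Searching a list of controllers is classical in adaptive control \cite{Mar,FB,Pom}, and accepting the first entry compatible with the data is Gold's identification by enumeration \cite{Gold}. Here no controller is tried on the plant, since one failed trial could cause a finite escape. Chen--Fliess coefficients \cite{Fl} are estimated by least squares, for prediction and tracking, in \cite{GVD,SZ}. That one experiment can determine an analytic system goes back to the universal inputs of \cite{Sus}; see \cite{BHOT} for a recent parametric result. Continuing a solution through a conformal change of time is an idea of Poincar\'e and Sundman \cite{Sun}, and Lie derivatives are used for non-local approximation in \cite{JT}. The passage to sampled data follows the consistency arguments of \cite{NT}, and our inner loop is adapted from \cite{FMT}. The main new ingredient is a family of polynomial inequalities, in the Lie derivatives of the output at one point, that certifies a closed loop for all future time.

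\section{Notation}
\subsection{Miscellanea}
We write $\N=\{0,1,\dots\}$ and $\norm{\cdot}$ for the largest modulus of an entry of a vector or matrix. Analytic means real analytic, and $L_gh=\frac{\partial h}{\partial x}g$. A word is a finite sequence $w=i_1\cdots i_k$ of letters from $\{0,\dots,m\}$. Its length is $|w|=k$, and $\emptyset$ is the empty word. The letter $K$ denotes positive constants that may change from line to line and never depend on the sampling time.

\subsection{Regularity classes}\label{sec:classes}
The following is only needed for Theorem~\ref{thm:DC}. A \emph{weight} is a nondecreasing log-convex sequence $\mu=(\mu_k)_{k\in\N}$ with $\mu_0=1$ and $\sup_k(\mu_{k+1}/\mu_k)^{1/(k+1)}<\infty$. A smooth map $\phi$ belongs to the Denjoy--Carleman class $C^\mu$ if on each compact set there is a $K$ with $\norm{\partial^\nu\phi}\le K^{|\nu|+1}|\nu|!\,\mu_{|\nu|}$ for all multi-indices $\nu$. The weight $\mu\equiv1$ gives the analytic maps.

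We use the following known facts \cite{Hor,Kom,Thi}. The class $C^\mu$ contains the analytic maps and is closed under products, composition, and differentiation. Integral curves of $C^\mu$ vector fields are $C^\mu$. If
\begin{equation}\label{eq:DC}
\sum_{k\in\N}\frac{\mu_k}{(k+1)\mu_{k+1}}=\infty,
\end{equation}
the class is \emph{quasianalytic}: two $C^\mu$ functions on an interval that have the same Taylor series at one point coincide. If \eqref{eq:DC} fails, there exist $C^\mu$ partitions of unity.

\section{Models}
The unknown plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=h(x)+d,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and measurement noise $d$. The maps $f$, $g$, and $h$ are smooth on $\R^n$, and we call the plant analytic, or $C^\mu$, when they are. Inputs must satisfy $\norm{u}\le\ub$ for a known $\ub\in\,]0,\infty]$. The target is the origin: $h(0)=0$ and $f(0)+g(0)u_e=0$ for some $u_e$ with $\norm{u_e}<\ub$. We treat two settings in parallel. In setting (Z) it is known that $u_e=0$. In setting (U), as in \cite{FMT}, $u_e$ is unknown.

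Let $g_0=f$ and let $g_1,\dots,g_m$ be the columns of $g$. The iterated Lie derivatives of the output are
$$c_\emptyset=h,\qquad c_{iw}=L_{g_i}c_w,$$
and $c(x)$ denotes the family of all the values $c_w(x)$. Let $(A,B,C)$ be the linearization of \eqref{eq:plant} at $(0,u_e)$. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is detectable. In setting (U), the matrix $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ is also injective.
\item[(A2)] Every bounded solution on $[0,\infty[$ with a constant input and $h(x(t))\equiv0$ converges to the origin. The input is $0$ in setting (Z) and is any constant of norm less than $\ub$ in setting (U).
\item[(A3)] Let $x$ be a solution on $[0,t^*[$, $t^*\le\infty$, with a bounded continuous input. If each function $c_w(x(t))$ is bounded, then $x$ is bounded.
\end{itemize}
Assumption (A3) holds if finitely many of the $c_w$ form a proper map. Both (A2) and (A3) hold if the state is measured.

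The \emph{null-controllable region} $\cR$ is the set of states that can be steered into every neighborhood of the origin, in finite time, by bounded measurable inputs with $\norm{u}\le\ub$. No controller can achieve convergence from outside $\cR$.

A \emph{controller} with sampling time $T$ is a deterministic rule that computes $u(k)$ from the samples $y(0),\dots,y(k)$, taken at times $0,\dots,kT$, and holds it on $[kT,(k+1)T[$. The state reached from $x$ at time $t$ under a constant input $u$ is $F_t(x,u)$.

\section{Approximate models}
The Taylor model of \cite{FMT} is replaced by a truncated Chen--Fliess series \cite{Fl}. Put $u_0\equiv1$ and define the iterated integrals
$$I_\emptyset=1,\qquad I_{wi}(t)=\int_0^tI_w(s)u_i(s)\,ds.$$

\begin{proposition}\label{prop:CF}
If $\norm{u}\le1$ and $\norm{c_w(x(s))}\le\Lambda$ for $s\in[0,t]$ and $|w|=k+1$, then
$$\Big\Vert h(x(t))-\sum_{|w|\le k}c_w(x(0))I_w(t)\Big\Vert\le\Lambda\big((m+1)t\big)^{k+1}.$$
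\end{proposition}
\begin{proof}
Along solutions, $\frac{d}{dt}c_w=\sum_{i=0}^mu_ic_{iw}$. Integrate this identity $k+1$ times, starting with $c_\emptyset$. The remainder consists of $(m+1)^{k+1}$ iterated integrals, each bounded by $\Lambda t^{k+1}$.
\end{proof}

Suppose that the plant is analytic. Given a compact set, the maps $g_i$ and $h$ extend to holomorphic maps, bounded by some $K_0$, on a complex $2\delta$-neighborhood of it. Apply Cauchy's estimate $k=|w|$ times, giving up a margin $\delta/k$ each time. This yields $\norm{c_w}\le K_0(nK_0k/\delta)^k$ on the $\delta$-neighborhood, and hence
\begin{equation}\label{eq:Cauchy}
\norm{c_w}\le K^{|w|+1}|w|!\qquad\text{for all }w.
\end{equation}
Consequently, the numbers $\Lambda_N=N^{2N+2}(2N+1)!$, which do not depend on the plant, have the following property:
\begin{equation}\label{eq:Lambda}
\text{on each compact set, }\max_{|w|\le2N+1}\norm{c_w}\le\Lambda_N\text{ for all large }N.
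\end{equation}

\section{A data-driven control design methodology}
The family $c(x)$ plays the role of a state. Its dynamics, $\dot c_w=\sum_iu_ic_{iw}$, are the same for all plants, so everything that is unknown lies in its initial value.

The controller works in three steps. It first estimates $c_w(x(0))$ for $|w|\le2N$ by means of a short experiment (Section~\ref{sec:est}). It then runs through a fixed list of linear controllers and selects the first one that passes a test on these estimates (Section~\ref{sec:design}). Finally, it applies the selected controller forever.

The order $N$ grows slowly as $T$ decreases. A test of finite order may accept a bad controller. However, on a compact set of initial conditions the search stops within a fixed finite part of the list, and compactness shows that for large $N$ the test accepts no bad controller from that part.

\section{State estimation}\label{sec:est}
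Fix $N\ge1$ and $a=\min\{1,\ub/2\}$. The experiment uses the input values $0,ae_1,\dots,ae_m$, where $e_i$ are the unit vectors of $\R^m$.

\begin{lemma}\label{lem:probe}
There is a sequence $u^*(0),\dots,u^*(\rho-1)$ of such values for which, with unit sampling time, the matrix $\cO=(I_w(k))_{0\le k\le\rho,\ |w|\le2N}$ has full column rank.
\end{lemma}
\begin{proof}
Consider the algebra of polynomials in noncommuting variables $X_0,\dots,X_m$, modulo monomials of degree above $2N$. Identify row $k$ of $\cO$ with $S(k)=\sum_wI_w(k)X_w$. Put $Y_0=X_0$ and $Y_i=X_0+aX_i$. Applying the $i$-th input value gives $S(k+1)=S(k)\exp Y_i$, and $S(0)=1$.

The products of at most $2N$ factors $\exp Y_i-1$ span the algebra, because their lowest-order terms form a basis. Hence so do the products of at most $2N$ factors $\exp Y_i$. They still span after left multiplication by the invertible element $S(k)$. Thus, if the rows obtained so far do not span, at most $2N$ further inputs produce a row outside their span. Repeat until the rank is full.
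\end{proof}

We fix one such sequence for each $N$. Its length $\rho=\rho_N$ is at least $N$. When it is applied with sampling time $T$, the iterated integral of $w$ at time $kT$ is $T^{|w|}\cO_{kw}$. With $\cO^+=(\cO^\top\cO)^{-1}\cO^\top$, the least-squares estimate is
\begin{equation}\label{eq:est}
\widehat c_w=T^{-|w|}\sum_{k=0}^{\rho}\cO^+_{wk}\,y(k),\qquad|w|\le2N.
\end{equation}
Suppose that $T\le1$, that the bound in \eqref{eq:Lambda} holds along the trajectory, and that each sample has an error of at most $T^{2N+1}$. Proposition~\ref{prop:CF} then gives
\begin{equation}\label{eq:err}
\norm{\widehat c_w-c_w(x(0))}\le\kappa_NT^{2N+1-|w|}\le\kappa_NT,
\end{equation}
where $\kappa_N=(\rho+1)\norm{\cO^+}\big(\Lambda_N((m+1)\rho)^{2N+1}+1\big)$ does not depend on the plant.

\section{Controller design}\label{sec:design}
\subsection{A list of linear controllers}
A \emph{candidate} consists of an integer $M\ge1$ and a linear controller of any order,
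\begin{equation}\label{eq:lin}
\dot\xi=G\xi+Ly,\qquad u=H\xi,\qquad\xi(0)=\xi^0,
\end{equation}
with rational data, $L$ injective, and $H$ surjective. In setting (Z) we also require $G$ to be invertible. We enumerate the candidates once and for all by $j=1,2,\dots$.

The noise-free closed loop is written $\dot\zeta=Z(\zeta)$, with $\zeta=(x,\xi)$, and $\Pi$ is the matrix with $\Pi\zeta=\xi$. We say that \eqref{eq:lin} \emph{succeeds from} $x$ if:
\begin{itemize}
\item the closed loop has an equilibrium $\zeta^*=(0,\xi^*)$ with $H\xi^*=u_e$, whose Jacobian $\cA=\left[\begin{smallmatrix}A&BH\\LC&G\end{smallmatrix}\right]$ is Hurwitz;
\item the solution from $(x,\xi^0)$ converges to $\zeta^*$ and $\sup_t\norm{H\xi(t)}<\ub$.
\end{itemize}
For a Hurwitz $\cA$ we use the Lyapunov function
\begin{equation}\label{eq:V}
V(\zeta)=\big((\zeta-\zeta^*)^\top P(\zeta-\zeta^*)\big)^{1/2},\qquad\cA^\top P+P\cA=-I.
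\end{equation}
Linear controllers suffice because their initial state can store an open-loop maneuver.

\begin{lemma}\label{lem:exist}
Under (A1), for each $x\in\cR$ some candidate succeeds from $x$.
\end{lemma}
\begin{proof}
In setting (Z), take an observer-based stabilizer of $(A,B,C)$. Perturb it so that its matrices are rational and its state matrix is invertible. In setting (U), add an integrator at the input. The extended linearization is stabilizable and detectable by (A1) and the Hautus test. Take a rational observer-based stabilizer for it and regard the integrator as part of the controller. In both settings, append states $\dot\xi_a=-\xi_a+y$ and $\dot\xi_b=-\xi_b$, and add $\xi_b$ to $u$. We obtain admissible matrices $(G,L,H)$ and an equilibrium $\zeta^*=(0,\xi^*)$ with $H\xi^*=u_e$ and Hurwitz Jacobian.

Now add a forcing term: $\dot\xi=G\xi+Ly+\nu(t)$. On a small set $\{V\le V_0\}$ we have $\norm{H\xi}<\ub$ and $\dot V\le-\lambda V+K\norm{\nu}$ almost everywhere, for some $\lambda>0$. As $x\in\cR$, some input on an interval $[0,t_1]$, $t_1>0$, achieves $V(x(t_1),\xi^*)<V_0/2$. Solutions depend continuously on the input in $L^1$, so we may take it smooth, with $\norm{u}<\ub$, $u(0)=0$, and $u(t_1)=u_e$. Since $H$ is surjective, there is a smooth curve $\xi$ with $H\xi=u$, $\xi(0)=0$, and $\xi(t_1)=\xi^*$. The pair $(x,\xi)$ solves the forced closed loop on $[0,t_1]$ for $\nu=\dot\xi-G\xi-Lh(x)$. Extend $\nu$ by zero.

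Finite sums $\sum_{i\ge1}\nu_ie^{-it}$ with rational vectors $\nu_i$ are dense in $L^1(0,\infty)$. Indeed, the substitution $s=e^{-t}$ reduces this to the density of polynomials in $L^1(0,1)$. Replace $\nu$ by such a sum $\widetilde\nu$. If it is close enough, we still have $\norm{H\xi}<\ub$ on $[0,t_1]$ and $V<V_0/2$ at $t_1$, and also $K\int_{t_1}^\infty\norm{\widetilde\nu}<V_0/2$. The solution then stays in $\{V\le V_0\}$ and converges to $\zeta^*$. Finally, generate $\widetilde\nu$ by additional controller states $\dot\theta_i=-i\theta_i$, $\theta_i(0)=1$. This block triangular extension preserves all the requirements.
\end{proof}

\subsection{A test on the Lie derivatives}
Given $M$, define the polynomials
$$E_0(s)=1,\qquad E_k(s)=\prod_{i=2}^{k+1}\Big(1+\frac{s}{iM}\Big),$$
and let $\Omega_M$ be the set of complex numbers at distance less than $2/M$ from $[0,\infty[$. The next lemma combines a conformal change of time with Fej\'er summation.

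\begin{lemma}\label{lem:Fejer}
Let $\phi$ be analytic near $t=0$ and let $\sigma_k=\big(E_k(\frac{d}{dt})\phi\big)(0)$.
\begin{enumerate}
\item[(a)] If $\phi$ is holomorphic on $\Omega_M$ and $\norm{\phi}\le b$ there, then $\norm{\sigma_k}\le b$ for all $k$.
\item[(b)] If $\phi$ is analytic on $[0,t^*[$ and $\norm{\sigma_k}\le b$ for all $k$, then $\norm{\phi}\le b$ on $[0,t^*[$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\phi$ is scalar. Let $\psi(s)=-\log(1-s)/M$. For small $s$,
\begin{equation}\label{eq:gen}
\phi(\psi(s))=(1-s)^2\sum_{k\in\N}(k+1)\sigma_ks^k.
\end{equation}
Indeed, each Taylor coefficient of either side is a linear form in finitely many derivatives of $\phi$ at $0$. It thus suffices to check $\phi(t)=e^{zt}$, for which \eqref{eq:gen} is the binomial series of $(1-s)^{-2-z/M}$.

(a) On the unit disc, $\operatorname{Re}\psi>-(\log2)/M$ and $|\operatorname{Im}\psi|<\pi/(2M)$. So $\psi$ maps the disc into $\Omega_M$, and $\phi\circ\psi=\sum_ia_is^i$ is bounded by $b$ there. By \eqref{eq:gen}, $\sigma_k=\sum_{i\le k}(1-\frac{i}{k+1})a_i$. The Fej\'er kernel is nonnegative with mean one, so $|\sum_{i\le k}(1-\frac{i}{k+1})a_is^i|\le b$ for $0<s<1$. Let $s\to1$.

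(b) The right-hand side of \eqref{eq:gen} is analytic in the unit disc. It is bounded by $b$ on $[0,1[$, because $\sum_k(k+1)s^k=(1-s)^{-2}$. By analytic continuation, \eqref{eq:gen} holds for all $s\in[0,1[$ with $\psi(s)<t^*$.
\end{proof}

Fix a candidate and regard the entries of all the $c_w$ and of $\xi$ as indeterminates. Let $D$ be the derivation on polynomials in these indeterminates defined by
$$Dc_w=c_{0w}+\sum_{i=1}^m(H\xi)_i\,c_{iw},\qquad D\xi=G\xi+Lc_\emptyset.$$
It is computed without any knowledge of the plant. After the substitution $c=c(x)$, a polynomial becomes a function of $\zeta$, $D$ becomes $L_Z$, and the formal Jacobian $\partial_\xi$ becomes the Jacobian with respect to $\xi$.

The test consists of the following polynomial inequalities in $c$, for all $k,l\in\N$ and all words $w$. The left-hand sides are evaluated at $\xi=\xi^0$.
\begin{align}
\norm{E_k(D)\,c_w}&\le M^{|w|+1}|w|!,\label{eq:t1}\\
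\norm{E_k(D+1/M)\,(c_\emptyset,G\xi)}&\le M,\label{eq:t2}\\
\norm{E_k(D)\,H\xi}&\le\ub-1/M,\label{eq:t3}\\
\norm{E_k(D)\,\chi_l}&\le M,\qquad\text{where }\chi_l=\partial_\xi E_l(D+1/M)\,\xi.\label{eq:t4}
\end{align}
They check, in order, boundedness, convergence, the input bound, and stability of the limit. Let the \emph{defect} $\Delta_{j,N}(c)\ge0$ be the largest amount by which candidate $j$ violates one of the inequalities with $k,l,|w|\le N$. It is a continuous function of $(c_w)_{|w|\le2N}$ and is nondecreasing in $N$. Candidate $j$ is \emph{certified at} $x$ if $\Delta_{j,N}(c(x))=0$ for all $N$.

\begin{proposition}\label{prop:cert}
Let the plant be analytic and satisfy (A1)--(A3).
\begin{enumerate}
\item[(a)] A candidate that is certified at $x$ succeeds from $x$.
\item[(b)] For each $x\in\cR$, some candidate is certified at all points of a neighborhood of $x$.
\end{enumerate}
\end{proposition}
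The proof is in the Appendix.

\subsection{The controller}
By uniform continuity there is a $\delta_N>0$ such that
\begin{equation}\label{eq:delta}
|\Delta_{j,N}(c)-\Delta_{j,N}(c')|\le1/N\qquad\text{for all }j\le N
\end{equation}
whenever $\norm{c_w}\le\Lambda_N$ and $\norm{c_w-c'_w}\le\delta_N$ for $|w|\le2N$. It can be computed from the coefficients of the test polynomials. Fix a strictly decreasing positive sequence with
$$T_N\le\min\{\delta_N/\kappa_N,\ 1/(N\rho_N)\}.$$
For $0<T\le T_1$, let $N=N(T)$ be the largest integer with $T\le T_N$, and let $\rho=\rho_N$. None of this depends on the plant, and
\begin{equation}\label{eq:NT}
\lim_{T\to0}N(T)=\infty,\qquad\rho T\le1/N,\qquad N\le T^{-1/2}.
\end{equation}
The controller $\cC_T$ is defined as follows.
\begin{enumerate}
\item Apply $u^*(0),\dots,u^*(\rho-1)$ and compute $\widehat c$ by \eqref{eq:est}.
\item Select the least $j\le N$ with $\Delta_{j,N}(\widehat c\,)\le1/N$. If there is none, apply $u=0$ from then on.
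\item For $k\ge\rho$, run the Euler discretization of candidate $j$:
\begin{equation}\label{eq:euler}
\xi(k+1)=\xi(k)+T\big(G\xi(k)+Ly(k)\big),\qquad u(k)=H\xi(k),\qquad\xi(\rho)=\xi^0.
\end{equation}
\end{enumerate}
The main results rest on the following estimate, proved in the Appendix. It allows for noise and for a perturbation $\pi$ of the state.

\begin{proposition}\label{prop:robust}
Let the plant be analytic and satisfy (A1)--(A3), and let $\cS\subset\cR$ be compact. There exist $T^*,\varepsilon,\lambda>0$ and $b\ge1$ such that the following holds for $T\in\,]0,T^*]$ and $x_0\in\cS$. If the samples used in step (1) are within $T^{2N+1}$ of the noise-free response from $x_0$, then a candidate is selected. Consider \eqref{eq:euler} together with
$$x(k+1)=F_T(x(k),u(k))+\pi(k),\quad y(k)=h(x(k))+d(k),\quad\norm{x(\rho)-x_0}\le\varepsilon,$$
and put $\eta(i)=T\norm{d(i)}+\norm{\pi(i)}$. If $k\ge\rho$ and $\eta(i)\le\varepsilon T$ for $\rho\le i<k$, then $x(k)$ is defined, $\norm{u(k)}<\ub$, $\norm{\xi(k)}\le b$, and
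\begin{equation}\label{eq:robust}
\norm{x(k)}+\norm{u(k)-u_e}\le b\,e^{-\lambda(k-\rho)T}+b\sum_{i=\rho}^{k-1}e^{-\lambda(k-i)T}\eta(i).
\end{equation}
\end{proposition}

\section{Main results}
The theorems of this section are proved in the Appendix.

\subsection{The noise-free scenario}

\begin{theorem}\label{thm:main}
Let the unknown plant \eqref{eq:plant} be analytic and satisfy (A1)--(A3), and let $d=0$. For every compact set $\cS\subset\cR$ there exist $T^*,b,\lambda>0$, depending on the plant and on $\cS$, with the following property. For all $T\in\,]0,T^*]$ and $x(0)\in\cS$, the solution under $\cC_T$ exists for all $t\ge0$ and satisfies $\norm{u(t)}<\ub$, $\norm{\xi(k)}\le b$, and
\begin{equation}\label{eq:main}
\norm{x(t)}+\norm{u(t)-u_e}\le b\,e^{-\lambda t}.
\end{equation}
\end{theorem}

As in \cite{FMT}, the bound is uniform over $\cS$ rather than proportional to $\norm{x(0)}$, since the initial inputs can move the state away from the origin. Assumptions (A1) and (A2) are needed even when a model is available, in the following sense.

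\begin{corollary}\label{cor:model}
In setting (Z), let the plant be analytic and satisfy (A3). Suppose that for each $x_0\in\R^n$ there is a $C^1$ controller $\dot\theta=q_1(\theta,y)$, $u=q_2(\theta,y)$, with $q_1(0,0)=0$, $q_2(0,0)=0$, and $\norm{q_2}\le\ub$, that makes the origin locally exponentially stable with $(x_0,0)$ in its basin. Then the conclusion of Theorem~\ref{thm:main} holds for every compact $\cS\subset\R^n$.
\end{corollary}
\begin{proof}
Clearly $\cR=\R^n$. Exponential stability makes the closed-loop Jacobian Hurwitz, which gives (A1). A solution from $x_0$ with zero input and zero output, paired with $\theta\equiv0$, solves the closed loop associated with $x_0$. It therefore converges, which gives (A2).
\end{proof}

We next remove analyticity from the terms that feedback can cancel. Let $m=1$ and $\ub=\infty$, and let the plant be smooth, with $u_e$ unknown. Suppose that the first output has a known relative degree $r\ge1$ and a gain of known sign, say positive. Thus $L_gL_f^ih_1\equiv0$ for $i<r-1$, and
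$$y_1^{(r)}=z:=\alpha(x)+\beta(x)u,\qquad\alpha=L_f^rh_1,\qquad\beta=L_gL_f^{r-1}h_1>0.$$
The input-output linearized plant is
\begin{equation}\label{eq:core}
\dot x=(f-g\alpha/\beta)(x)+(g/\beta)(x)\,v,\qquad y=h(x).
\end{equation}
It is in setting (Z), because $\alpha(0)+\beta(0)u_e=0$.

Put $\ell=\lceil1/(rT\log(1/T))\rceil$ and $\tau=\ell rT$. Let $\cC_\tau$, for setting (Z), generate $v$ from the samples at multiples of $\tau$. The input $u$ starts at $0$ and is held on blocks of length $rT$. At the end of the block starting at $t_0$, it is updated by
\begin{equation}\label{eq:inner}
u^+=u+\sqrt T\,(v-\widehat z\,),\qquad\widehat z=T^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri y_1(t_0+iT),
\end{equation}
where $v$ is the value in force during that block. This is the update law of \cite{FMT} with gain $\sqrt T$, except that $u$ is held during each estimation window.

\begin{theorem}\label{thm:smooth}
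Consider a smooth plant as just described, with $d=0$. Suppose that, after a smooth diffeomorphism of $\R^n$ fixing the origin, \eqref{eq:core} is analytic and satisfies (A1)--(A3). For every compact subset $\cS$ of the null-controllable region of \eqref{eq:core} there exist $T^*,b,\lambda>0$ such that, for all $T\in\,]0,T^*]$ and $x(0)\in\cS$, the solution under $\cC_\tau$ and \eqref{eq:inner} satisfies \eqref{eq:main}, and $\xi$, $\widehat z$, and $v-z$ are bounded by $b$.
\end{theorem}

In \cite{FMT} one has $r=n$, and $(h,L_fh,\dots,L_f^{n-1}h)$ is used as a diffeomorphism of $\R^n$ fixing the origin. In these coordinates \eqref{eq:core} is a chain of integrators, which satisfies all our assumptions with $\cR=\R^n$. Theorem~\ref{thm:smooth} therefore gives boundedness and exponential convergence for every plant in \cite[Theorem 8.1]{FMT}, with a different controller and no additional prior information.

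\subsection{The noisy scenario}

\begin{theorem}\label{thm:noise}
Let the plant be analytic and satisfy (A1)--(A3). For every compact $\cS\subset\cR$ there exist $T^*,\varepsilon,b,\lambda>0$ with the following property for all $T\in\,]0,T^*]$ and $x(0)\in\cS$. If $\norm{d(k)}\le T^{2N+1}$ for $k\le\rho$ and $\overline d:=\sup_{k\ge\rho}\norm{d(k)}\le\varepsilon$, then the solution under $\cC_T$ exists for all $t\ge0$ and satisfies $\norm{u(t)}<\ub$, $\norm{\xi(k)}\le b$, and
$$\norm{x(t)}+\norm{u(t)-u_e}\le b\,(e^{-\lambda t}+\overline d\,).$$
\end{theorem}

The asymptotic bound in \cite[Theorem 8.3]{FMT} is of order $\overline d\,T^{-n}$. The factor $T^{-n}$ is absent here because no derivative is estimated after the experiment. Our requirement during the experiment is much stronger, so neither noisy result implies the other.

\subsection{The exact regularity threshold}

\begin{theorem}\label{thm:DC}
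Let $\mu$ be a weight.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:DC} holds. Then there is a family of controllers indexed by $T$, depending only on $\mu$, $m$, $p$, $\ub$, and the setting, for which the conclusions of Theorems~\ref{thm:main} and~\ref{thm:noise} hold for all $C^\mu$ plants satisfying (A1)--(A3).
\item[(b)] Suppose that \eqref{eq:DC} fails. Then, for any $\ub$ and any family of controllers indexed by $T$ with $m=1$ and $p=3$, there is a $C^\mu$ plant with $y=x$, $u_e=0$, and $\cR=\R^3$ that satisfies (A1)--(A3) and has the following property. For every $T^*>0$, the noise-free solutions from $(1,0,0)$ have no bound that is uniform over $T\in\,]0,T^*]$.
\end{enumerate}
\end{theorem}

Unlike $\cC_T$, the controllers in part (a) are defined through a minimization over an infinite-dimensional compact set.

\section{Examples}\label{sec:examples}
In setting (Z), every stabilizable and detectable linear system satisfies (A1)--(A3). In the remaining examples $\ub=\infty$. The plant
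$$\dot x_1=x_1+x_1^3+x_2,\qquad\dot x_2=x_1+u,\qquad y=x_2$$
has zero dynamics that escape in finite time. Its linearization satisfies (A1) in both settings. Zero output and constant input force $x_1$ to be constant, hence zero, which gives (A2). Assumption (A3) holds because $(h,L_fh)=(x_2,x_1)$, and $\cR=\R^2$ because $\ddot x_1$ can be assigned freely. Thus Theorem~\ref{thm:main} applies. If instead $\dot x_2=\alpha(x)+\beta(x)u$ with arbitrary smooth $\alpha$ and $\beta>0$, and $y=(x_2,x_1)$, then Theorem~\ref{thm:smooth} applies with $r=1$.

The plant $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=u$, $y=x$ is not feedback linearizable, since its linearization is not controllable. It also satisfies (A1)--(A3), with $\cR=\R^2$.

To see that (A3) cannot be dropped, consider the two analytic plants
$$\dot x_1=-x_1,\qquad\dot x_2=(1+x_2^2)(u\pm2x_1\cos x_1),\qquad y=(x_1,\ \arctan x_2\pm2\sin x_1).$$
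Each has an injective output map, satisfies (A1) and (A2), and has $\cR=\R^2$. For both, $\dot y_1=-y_1$ and $\dot y_2=u$. Starting from $(\pi,0)$, they produce the same outputs under any controller for as long as both solutions exist. At $t=\log2$, however, $y_2$ would have to lie within $\pi/2$ of both $2$ and $-2$. One of the solutions therefore escapes by that time.

\section{Conclusions}
Under (A1)--(A3), and with exact measurements, fast sampling can replace a model throughout a Denjoy--Carleman class exactly when the class is quasianalytic. Less regularity is enough in the terms that an inner loop can cancel, which accounts for the smooth plants of \cite{FMT}.

Several questions remain. We have not treated plants whose linearization is not stabilizable, or plants that are not affine in the input. It would also be useful to know the best possible noise tolerance for the experiment, and whether repeated experiments can reduce the amount of extrapolation enough to make the method practical.

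\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:cert}(a)]
Let $\zeta(t)$, $t\in[0,t^*[$, be the maximal closed-loop solution from $(x,\xi^0)$. For every polynomial $\phi$ in $(c,\xi)$, the function $\phi(\zeta(t))$ is analytic and its $k$-th derivative is $(D^k\phi)(\zeta(t))$. Multiplying it by $e^{t/M}$ replaces $D$ by $D+1/M$ in its derivatives at $t=0$. Lemma~\ref{lem:Fejer}(b) and \eqref{eq:t1}--\eqref{eq:t3} thus show that, on $[0,t^*[$,
\begin{equation}\label{eq:seen}
\begin{gathered}
\text{each }c_w(x(t))\text{ is bounded},\qquad\norm{H\xi(t)}\le\ub-1/M,\\
\norm{(h(x(t)),G\xi(t))}\le Ke^{-t/M}.
\end{gathered}
\end{equation}

\textbf{The limit set.} By \eqref{eq:seen}, $\dot\xi$ is integrable, so $\xi$ and $u$ are bounded. By (A3), $x$ is bounded, and so $t^*=\infty$. Moreover, $\xi(t)\to\xi^*$ with $G\xi^*=0$. In setting (Z) this forces $\xi^*=0$.

The $\omega$-limit set of $\zeta$ is nonempty, compact, and invariant. Every solution in it has zero output and constant input $H\xi^*$, so it converges to $\zeta^*=(0,\xi^*)$ by (A2). Hence $\zeta^*$ is an equilibrium and belongs to the $\omega$-limit set. In particular $B(H\xi^*-u_e)=0$. Since $B$ is injective in setting (U), we get $H\xi^*=u_e$ in both settings.

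\textbf{The impulse response.} By \eqref{eq:t4} and Lemma~\ref{lem:Fejer}(b), $\norm{\chi_l}\le M$ along the solution, and hence at $\zeta^*$. At an equilibrium, the differential of $L_Z\phi$ is the differential of $\phi$ multiplied by $\cA$. Therefore $\chi_l(\zeta^*)=\Pi E_l(\cA+I/M)\Pi^\top$. Lemma~\ref{lem:Fejer}(b), applied to $e^{t/M}\Pi e^{t\cA}\Pi^\top$, gives
\begin{equation}\label{eq:impulse}
\norm{\Pi e^{t\cA}\Pi^\top}\le Me^{-t/M},\qquad t\ge0.
\end{equation}

\textbf{Stability.} By \eqref{eq:impulse}, the controllable and observable part of $(\cA,\Pi^\top,\Pi)$ is Hurwitz. An unobservable eigenvalue $s$ has an eigenvector $(q,0)$ with $Aq=sq$ and $LCq=0$. As $L$ is injective, $Cq=0$, and so $\operatorname{Re}s<0$ by (A1). Dually, surjectivity of $H$ and (A1) show that uncontrollable eigenvalues have negative real part. Thus $\cA$ is Hurwitz. The solution has the asymptotically stable equilibrium $\zeta^*$ as a limit point, so it converges to it.
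\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}(b)]
Take a linear controller that succeeds from $x$, by Lemma~\ref{lem:exist}. Only $M$ remains to be chosen. The closure $\Gamma$ of the closed-loop trajectory is a compact forward invariant subset of the basin of $\zeta^*$. Let $\Gamma_\epsilon$ denote its complex $\epsilon$-neighborhood. Choose $\epsilon_0$ so that, on $\Gamma_{\epsilon_0}$, the field $Z$ is holomorphic and bounded, \eqref{eq:Cauchy} holds, $\sup\norm{H\xi}<\ub$, and $\norm{(h,G\xi)}\le K\norm{\zeta-\zeta^*}$. The last bound uses $h(0)=0$ and $G\xi^*=0$.

\textbf{The complex flow.} Let $\Phi_t$ be the flow of $Z$. We claim that for each $\epsilon\le\epsilon_0$ there are $\epsilon',\lambda,K>0$ such that $\Phi_t(\zeta)$ is holomorphic for $\zeta\in\Gamma_{\epsilon'}$ and $\operatorname{dist}(t,[0,\infty[)<\epsilon'$, with
\begin{equation}\label{eq:flow}
\Phi_t(\zeta)\in\Gamma_\epsilon,\qquad\norm{\Phi_t(\zeta)-\zeta^*}\le Ke^{-\lambda\operatorname{Re}t}.
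\end{equation}
For real $t\ge0$, the point $\zeta^*$ is also exponentially stable for complex initial states, since the Jacobian is still $\cA$. Take a small forward invariant open neighborhood of $\zeta^*$ inside $\Gamma_\epsilon$ on which convergence is exponential. All points of $\Gamma$ lie in it after a common finite time. Continuous dependence on that time interval gives \eqref{eq:flow} near $\Gamma$. For small complex $\theta$, put $\Phi_{t+\theta}=\Phi_t\circ\Phi_\theta$, after reducing $\epsilon'$. This is holomorphic in $(\theta,\zeta)$. The definitions on overlapping discs agree, because they agree for real times. The claim follows.

\textbf{Choice of $M$.} Let $\epsilon_1$ be given by the claim for $\epsilon=\epsilon_0$. Cauchy's estimate gives $\norm{\partial_\xi\Pi\Phi_t(\zeta)}\le Ke^{-\lambda\operatorname{Re}t}$ for $\zeta\in\Gamma_{\epsilon_1/2}$. For all large $M$, the function $e^{t/M}\partial_\xi\Pi\Phi_t(\zeta)$ is therefore bounded by $M$ on $\Omega_M$. By Lemma~\ref{lem:Fejer}(a), $\norm{\chi_l}\le M$ on $\Gamma_{\epsilon_1/2}$ for all $l$.

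Let $\epsilon_2$ be given by the claim for $\epsilon=\epsilon_1/2$, and consider a solution starting in $\Gamma_{\epsilon_2}$. For all large $M$, independently of the starting point, the functions
$$c_w(x(t)),\qquad e^{t/M}(h(x(t)),G\xi(t)),\qquad H\xi(t),\qquad\chi_l(\zeta(t))$$
are holomorphic on $\Omega_M$ and bounded there by the right-hand sides of \eqref{eq:t1}--\eqref{eq:t4}, respectively. By Lemma~\ref{lem:Fejer}(a), the candidate is certified at every real point within $\epsilon_2$ of $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
\textbf{One candidate near one point.} Let a candidate succeed from $\overline x$, with solution $\overline\zeta(t)$. We first find constants for which the conclusions hold with this candidate whenever $\norm{x(\rho)-\overline x}\le2\varepsilon$. Let $W$ be a compact neighborhood of the closure of the trajectory on which $\norm{H\xi}<\ub$. For small $T$ and $\zeta(k)\in W$,
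\begin{equation}\label{eq:cons}
\norm{\zeta(k+1)-\zeta(k)-TZ(\zeta(k))}\le K\big(T^2\norm{\zeta(k)-\zeta^*}+\eta(k)\big).
\end{equation}
Indeed, the error of an Euler step for the plant is at most $KT^2\norm{f(x)+g(x)H\xi}$, and $f+gH\xi$ vanishes at $\zeta^*$.

With $V$ as in \eqref{eq:V}, there are $V_0,\lambda>0$ such that $\{V\le V_0\}\subset W$ and, for small $T$, $V(\zeta+TZ(\zeta))\le(1-2\lambda T)V(\zeta)$ on this set. By \eqref{eq:cons}, for small $T$,
\begin{equation}\label{eq:dec}
V(\zeta(k))\le V_0\quad\Longrightarrow\quad V(\zeta(k+1))\le(1-\lambda T)V(\zeta(k))+K\eta(k).
\end{equation}
The set is thus invariant when $K\varepsilon\le\lambda V_0$.

Choose $t_1$ with $V(\overline\zeta(t))\le V_0/2$ for $t\ge t_1$. By \eqref{eq:cons} and the discrete Gronwall inequality, $\Vert\zeta(k)-\overline\zeta((k-\rho)T)\Vert\le K(T+\varepsilon)$ for $(k-\rho)T\le t_1+1$, provided that the earlier iterates are in $W$. For small $T$ and $\varepsilon$, induction shows that the iterates stay in $W$ and enter $\{V\le V_0\}$ during this interval. Iterating \eqref{eq:dec} from then on gives \eqref{eq:robust}, with a $b$ large enough to cover the initial interval. The bounds on $u$ and $\xi$ hold because $\zeta(k)\in W$.

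\textbf{Uniformity.} By Proposition~\ref{prop:cert}(b) and compactness, there is a $J$ such that at each point of $\cS$ some candidate $j\le J$ is certified. Let $\cS_j$ be the compact set of points of $\cS$ at which $j$ is certified. By Proposition~\ref{prop:cert}(a), the previous step applies to each $\overline x\in\cS_j$ and gives a number $\varepsilon_{j,\overline x}$. Cover $\cS_j$ by finitely many open balls with centers $\overline x$ and radii $\varepsilon_{j,\overline x}$, and let $U_j$ be their union. Take the smallest $T^*,\varepsilon,\lambda$ and the largest $b$ among the balls used for $j\le J$. The conclusions then hold whenever the selected index $j$ is at most $J$ and $x_0\in U_j$.

\textbf{The selection.} The compact sets $\{x\in\cS:\Delta_{j,N}(c(x))\le2/N\}$ decrease with $N$, and their intersection is $\cS_j$. For large $N$ they are therefore contained in $U_j$, for every $j\le J$.

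By \eqref{eq:NT}, for small $T$ the experiment keeps the state within distance $1$ of $\cS$, we have $N\ge J$, and the bound in \eqref{eq:Lambda} holds on that compact neighborhood. Then \eqref{eq:err} and \eqref{eq:delta} give $|\Delta_{j,N}(\widehat c\,)-\Delta_{j,N}(c(x_0))|\le1/N$ for $j\le N$. A candidate $j\le J$ that is certified at $x_0$ thus passes the test, so the selected index is at most $J$. The selected index $j$ satisfies $\Delta_{j,N}(c(x_0))\le2/N$, and hence $x_0\in U_j$ once $T^*$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:noise}]
The experiment lasts at most $1/N$ and uses inputs of norm at most $a<\ub$. For small $T$ the state thus stays within $\varepsilon$ of $x(0)$ during it. Apply Proposition~\ref{prop:robust} with $\pi=0$. The sum in \eqref{eq:robust} is at most $\overline d/\lambda$. Since $F_t(0,u_e)=0$ and the flow is locally Lipschitz, $\norm{x(t)}\le K(\norm{x(k)}+\norm{u(k)-u_e})$ between samples. Enlarging $b$ gives Theorem~\ref{thm:noise}, and Theorem~\ref{thm:main} is the case $d=0$.
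\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Diffeomorphisms are Lipschitz on compact sets, so we may work in the analytic coordinates. Let $F$ denote the flow of \eqref{eq:core}, and let $\varepsilon,b,\lambda$ be given by Proposition~\ref{prop:robust} for \eqref{eq:core} and $\cS$. Put $R=5b+4+\max_{x\in\cS}(\norm{x}+|\alpha(x)|)$. The true plant is \eqref{eq:core} driven by $z$ in place of $v$. Note that $\tau\to0$ as $T\to0$ and that $\sqrt T\le e^{-1/(2\tau)}$. In this proof, the index $k$ refers to time $k\tau$, and
$$s(k)=\norm{x(k)}+|z(k)|+|v(k)|,\qquad\pi(k)=x(k+1)-F_\tau(x(k),v(k)).$$

\textbf{The inner loop.} We claim that, for small $T$, the bound $s(k)\le R$ implies $\norm{x}+|z|\le Ks(k)$ on $[k\tau,(k+1)\tau]$ and
\begin{equation}\label{eq:act}
\norm{\pi(k)}+|z(k+1)-v(k)|\le K\sqrt T\,s(k).
\end{equation}
Write $s=s(k)$, which we may assume positive, and $e=v(k)-z$. As long as $\norm{x}\le2s$ and $|e|\le2s$, the pair $(x,u)$ lies in a fixed compact set. On it, $0<\beta_-\le\beta\le\beta_+$ and $\norm{\dot x}\le Ks$, and $|\dot e|\le Ks$ within each block.

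Let $e_i$ be the value of $e$ at the start of block $i$, so that $|e_0|\le s$. By the mean value theorem for finite differences, $\widehat z$ is a value of $z$ in the block. Hence $|v(k)-\widehat z-e_i|\le KTs$. The update \eqref{eq:inner} changes $e$ by $-\beta\sqrt T(v(k)-\widehat z\,)$. When $\beta_+\sqrt T\le1$, we obtain $|e_{i+1}|\le(1-\beta_-\sqrt T)|e_i|+KTs$, and therefore
$$|e|\le(1-\beta_-\sqrt T)^is+K\sqrt T\,s\qquad\text{on block }i.$$
Also $\norm{x}\le(1+K\tau)s$. For small $T$ the two bounds $2s$ are thus never reached. Summing over the blocks gives $\int|e|\,dt\le K\sqrt T\,s$. By the choice of $\ell$, $(1-\beta_-\sqrt T)^\ell\le\sqrt T$ for small $T$, so $|e_\ell|\le K\sqrt T\,s$. Gronwall's inequality now gives \eqref{eq:act}.

\textbf{The experiment.} Here $N=N(\tau)$, $|v(k)|\le1$ for $k<\rho$, and $z(0)=\alpha(x(0))$. For small $T$, induction with \eqref{eq:act} shows that $s(k)\le R$ for $k<\rho$ and $|z(k)|\le2$ for $1\le k\le\rho$. Since $\rho\tau\le1$, the same induction shows that $x(k)$ stays within $K\rho\sqrt T$ of the response of \eqref{eq:core} to the experiment. By \eqref{eq:NT},
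$$K\rho\sqrt T\le K\tau^{-1}e^{-1/(2\tau)}=o\big(\tau^{2\tau^{-1/2}+1}\big)=o(\tau^{2N+1}).$$
Proposition~\ref{prop:robust} therefore applies with sampling time $\tau$. In particular $s(\rho)\le b+2\le R$.

\textbf{Convergence.} Let $\theta=e^{-\lambda\tau/2}$. Suppose that $k>\rho$ and $s(i)\le R\theta^{i-\rho}$ for $\rho\le i<k$. For small $T$, \eqref{eq:act} gives $\norm{\pi(i)}\le\varepsilon\tau$ for these $i$. Since $\sum_{i\ge1}\theta^i\le2/(\lambda\tau)$, estimate \eqref{eq:robust} yields, for $\rho\le i\le k$,
$$\norm{x(i)}+|v(i)|\le b\Big(1+\frac{2KR\sqrt T}{\lambda\tau}\Big)\theta^{i-\rho}\le2b\,\theta^{i-\rho}.$$
By \eqref{eq:act} again, $|z(k)|\le(2b+KR\sqrt T)\theta^{k-1-\rho}\le3b\,\theta^{k-\rho}$. So $s(k)\le R\theta^{k-\rho}$. The required smallness of $T$ does not depend on $k$, so this bound holds for all $k\ge\rho$. The theorem follows from the intersample bound in the claim and from $|u-u_e|\le K(\norm{x}+|z|)$.
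\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DC}(a)]
The construction of $\cC_T$ and the proof of Proposition~\ref{prop:robust} use analyticity only through \eqref{eq:Lambda} and Proposition~\ref{prop:cert}. Beyond that, they only need $\Delta_{j,N}$ to be nonnegative, continuous in $(c_w)_{|w|\le2N}$, and nondecreasing in $N$. It thus suffices to redefine $\Lambda_N$ and $\Delta_{j,N}$.

Each $c_w$ is a fixed polynomial in the derivatives of $f$, $g$, and $h$. So there is a $\Lambda_N$, depending only on $N$ and $\mu$, that bounds $\norm{c_w}$ for $|w|\le2N+1$ whenever $n\le N$ and $\norm{\partial^\nu(f,g,h)}\le N^{|\nu|+1}|\nu|!\,\mu_{|\nu|}$ for all $\nu$. Then \eqref{eq:Lambda} holds for all $C^\mu$ plants.

\textbf{The new test.} For candidate $j$, let $\mathcal M_j$ be the set of tuples $(f',g',h',x',\xi^*)$ with the following properties.
\begin{itemize}
\item The plant $(f',g',h')$ has order at most $M$, is defined for $\norm{x}<M+1$, and satisfies $h'(0)=0$ and $\norm{\partial^\nu(f',g',h')}\le M^{|\nu|+1}|\nu|!\,\mu_{|\nu|}$ for all $\nu$.
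\item The point $(0,\xi^*)$ is an equilibrium of its closed loop with candidate $j$, and the Jacobian $\cA'$ there satisfies $\Vert e^{t\cA'}\Vert\le Me^{-t/M}$ for $t\ge0$.
\item The solution $\zeta'$ from $(x',\xi^0)$ satisfies $\norm{\zeta'(t)-(0,\xi^*)}\le Me^{-t/M}$ and $\norm{H\xi'(t)}\le\ub-1/M$ for $t\ge0$.
\end{itemize}
By the Arzel\`a--Ascoli theorem and continuous dependence of solutions, $\mathcal M_j$ is compact for locally uniform convergence of all derivatives. With $\inf\emptyset=\infty$, define
$$\Delta_{j,N}(c)=\min\Big\{1,\ \inf_{\mathcal M_j}\ \max_{|w|\le2N}\norm{c_w-c'_w(x')}\Big\}.$$
This function has the required properties. Part (b) of Proposition~\ref{prop:cert} follows from Lemma~\ref{lem:exist}: for large $M$, the true plant with any initial state near $x$ gives an element of $\mathcal M_j$.

\textbf{Certified candidates succeed.} Let $j$ be certified at $x$. By compactness, some element of $\mathcal M_j$ has $c'(x')=c(x)$. For each polynomial $\phi$ in $(c,\xi)$, the functions $\phi(\zeta(t))$ and $\phi(\zeta'(t))$ are of class $C^\mu$. Both have the derivatives $(D^k\phi)(c(x),\xi^0)$ at $t=0$. By quasianalyticity they coincide on $[0,t^*[$. This gives \eqref{eq:seen}, so the limit set step in the proof of Proposition~\ref{prop:cert}(a) applies.

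Now take for $\phi$ the entries of $\partial_\xi D^l\xi$, and pass to the limit along times at which $\zeta(t)\to\zeta^*$. We obtain $\Pi\cA^l\Pi^\top=\Pi'(\cA')^l\Pi'^\top$ for all $l$, where $\Pi'\zeta'=\xi'$. This gives \eqref{eq:impulse}, and the stability step of that proof applies as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DC}(b)]
Consider the plants
$$\dot x_1=\varphi(x_1,x_2)\,x_1,\qquad\dot x_2=\sin x_3,\qquad\dot x_3=u,\qquad y=x,$$
with $|\varphi|\le1$. First run the given controllers from $(1,0,0)$ with $\varphi\equiv1$. Then $x_1(t)=e^t$ and $x_2$ is $1$-Lipschitz. Along some sequence of sampling times tending to zero, $x_2$ converges locally uniformly to a $1$-Lipschitz function $\gamma$ with $\gamma(0)=0$.

Put $s=\log\max\{x_1,1\}$ and $\delta=x_2-\gamma(s)$. The sets
$$Q_+=\{x_1\ge1,\ |\delta|\le1\},\qquad Q_-=\{x_1\le1/2\}\cup\{|\delta|\ge2\}$$
are closed and disjoint. Using a $C^\mu$ partition of unity, choose $\varphi\in C^\mu$ with $|\varphi|\le1$ and $\varphi=\pm1$ on $Q_\pm$. Given any $t_1$, the trajectories above stay in $Q_+$ on $[0,t_1]$ for all sufficiently late terms of the sequence. On that interval they are also the closed-loop trajectories of the new plant. Thus $x_1(t_1)=e^{t_1}$ for arbitrarily small $T$, and no uniform bound exists.

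The linearization consists of $\dot x_1=-x_1$ and a double integrator, and the state is measured. So (A1)--(A3) hold in both settings. It remains to show that $\cR=\R^3$.

From any state, steer $x_3$ to $\pm\pi/2$ and keep it there. Since $s$ is $1$-Lipschitz in time, $\pm\delta$ is then nondecreasing. If it never reaches $2$, then $\gamma(s(t))=\pm t+O(1)$. As $|\gamma(s)|\le s\le t+O(1)$, this forces $s(t)=t+O(1)$ and $\lim_{s\to\infty}\gamma(s)/s=\pm1$. That cannot happen for both signs. For one of them, therefore, $\varphi=-1$ from some time on, and the state enters $\{x_1\le1/2\}$. This set is invariant under every input, and $x_1\to0$ in it. Finally, return $x_3$ to $0$ and remove $x_2$ by finitely many small excursions of $x_3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FMT} L.~Fraile, M.~Marchi, and P.~Tabuada, ``Data-driven stabilization of SISO feedback linearizable systems,'' arXiv:2003.14240.
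\bibitem{FJ} M.~Fliess and C.~Join, ``Model-free control,'' \emph{Int. J. Control}, vol.~86, 2013.
\bibitem{MFT} M.~Marchi, L.~Fraile, and P.~Tabuada, ``Dirty derivatives for output feedback stabilization,'' arXiv:2202.01941.
\bibitem{WTP} W.~Wang, Y.~Tan, and Y.~Pu, ``Model-free output tracking of nonlinear systems via high-frequency dither,'' arXiv:2611.36968.
\bibitem{FK} L.~B.~Freidovich and H.~K.~Khalil, ``Performance recovery of feedback-linearization-based designs,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.
\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P.~Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449.
\bibitem{GDT} M.~Guo, C.~De~Persis, and P.~Tesi, ``Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion,'' arXiv:2209.01071.
\bibitem{DDMT} X.~Dai, C.~De~Persis, N.~Monshizadeh, and P.~Tesi, ``Data-driven control of nonlinear systems from input-output data,'' arXiv:2309.09208.
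\bibitem{SBS} R.~Str\"asser, J.~Berberich, M.~Schaller, K.~Worthmann, and F.~Allg\"ower, ``Koopman meets input-output data: Data-driven output-feedback control of nonlinear systems with closed-loop guarantees,'' arXiv:2606.07758.
\bibitem{Son} E.~D.~Sontag, ``Conditions for abstract nonlinear regulation,'' \emph{Inform. and Control}, vol.~51, 1981.
\bibitem{TP} A.~Teel and L.~Praly, ``Global stabilizability and observability imply semi-global stabilizability by output feedback,'' \emph{Systems Control Lett.}, vol.~22, 1994.
\bibitem{ITP} A.~Isidori, A.~R.~Teel, and L.~Praly, ``Dynamic UCO controllers and semiglobal stabilization of uncertain nonminimum phase systems by output feedback,'' in \emph{New Directions in Nonlinear Observer Design}, Springer, 1999.
\bibitem{Mar} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol.~6, 1985.
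\bibitem{FB} M.~Fu and B.~R.~Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Automat. Control}, vol.~31, 1986.
\bibitem{Pom} J.-B.~Pomet, ``Remarks on sufficient information for adaptive nonlinear regulation,'' in \emph{Proc. 31st IEEE Conf. Decision and Control}, 1992.
\bibitem{Gold} E.~M.~Gold, ``Language identification in the limit,'' \emph{Inform. and Control}, vol.~10, 1967.
\bibitem{Fl} M.~Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol.~109, 1981.
\bibitem{GVD} W.~S.~Gray, G.~S.~Venkatesh, and L.~A.~Duffaut~Espinosa, ``Combining learning and model based control via discrete-time Chen-Fliess series,'' arXiv:1906.11084.
\bibitem{SZ} A.~Scampicchio and M.~N.~Zeilinger, ``On the role of the signature transform in nonlinear systems and data-driven control,'' arXiv:2409.05685.
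\bibitem{Sus} H.~J.~Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol.~12, 1979.
\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E.~Otto, and A.~Townsend, ``A zero-one law for one-shot system identification,'' arXiv:2607.15832.
\bibitem{Sun} K.~F.~Sundman, ``M\'emoire sur le probl\`eme des trois corps,'' \emph{Acta Math.}, vol.~36, 1913.
\bibitem{JT} R.~M.~Jungers and P.~Tabuada, ``Non-local linearization of nonlinear differential equations via polyflows,'' arXiv:1902.04507.
\bibitem{NT} D.~Ne\v{s}i\'c and A.~R.~Teel, ``A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.
\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983, Sections 1.3--1.4.
\bibitem{Kom} H.~Komatsu, ``Ultradifferentiability of solutions of ordinary differential equations,'' \emph{Proc. Japan Acad. Ser. A}, vol.~56, 1980.
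\bibitem{Thi} V.~Thilliez, ``On quasianalytic local rings,'' \emph{Expo. Math.}, vol.~26, 2008.
\end{thebibliography}

\end{document}
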